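# Private Throughput of Large Rayleigh Fading Uplinks Using Hybrid ARQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many hybrid ARQ rounds are needed for privacy in a large uplink whose nodes eavesdrop on each other. The network has $n$ statistically identical nodes, long i.i.d. Rayleigh fading blocks, and one transmitter per block. Uplink gains are known and are the only feedback. Encoders use neither pre-shared keys nor overheard signals. For packets encoded separately over at most $M$ blocks, we find the maximum sum private throughput up to an error that vanishes as $n\to\infty$. The error is uniform in $M$, in the number $c$ of colluding nodes, and in the outage tolerance $\gamma\le\gamma_0<1$. For fixed $c,\gamma$ and $M=o(\log n)$, the throughput is $[\log(\rho M/c)]^++o(1)$, where $\rho$ is the ratio of the mean uplink gain to the mean cross gain. Incremental redundancy at constant power attains it, and the converse covers all codes and power policies in the model. For fixed $\gamma$, revealing the cross gains does not change the formula. We also solve the problem for encoders with bounded memory.

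## I. Introduction

Wiretap coding [2] protects a message from receivers whose channels are weaker than that of the destination. Sarikaya, Ercetin and Koksal [1] combined it with scheduling and incremental redundancy (INR) hybrid ARQ (HARQ), in an uplink where each node hides its packets from all the others. Every node that joins such a network gives the scheduler one more choice and gives every other node one more eavesdropper. We ask which effect prevails, and how the answer depends on the number $M$ of HARQ rounds.

Earlier work covers the two extremes. With coding over unboundedly many blocks, multiuser diversity survives the secrecy constraint [3], [4], and Khisti *et al.* [4] note that coalitions of logarithmic size are needed to remove it. With coding over one block, the strongest user competes against the strongest eavesdropper [5], [6]. Secrecy outage over several blocks [7]–[9] and finite key buffers [10] have been studied for a single eavesdropper. To our knowledge, the tradeoff between rounds and network size has not been determined.

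We determine it for the symmetric Rayleigh model of Section II. For $M=o(\log n)$ the mechanism is simple. The scheduler chooses afresh in each round, so each round of a packet has an uplink gain near $\rho\log n$. To intercept the packet, however, *the same* eavesdropper must be lucky throughout. The luckiest one has gains that sum to about $\log n$, which is $(\log n)/M$ per round. The resulting throughput is $[\log\rho M]^+$. Once it is positive, each doubling of $M$ is worth one bit per channel use.

Our main theorem gives one formula for all $M$, all coalition sizes, and all outage tolerances bounded away from one. For fixed coalition size and tolerance, the throughput of unrestricted coding is approached if and only if $M/\log n\to\infty$. A second formula covers encoders that carry a bounded state, such as a key buffer, between packets. We also resolve two issues raised in [1]. For fixed tolerance, ignorance of the leakage costs nothing asymptotically. In contrast, the Markov inequality used there to handle this ignorance admits only an exponentially small private rate.

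The proofs use several known ideas. Without collusion, the strongest eavesdropper is found by a moment calculation as in the random energy model [11]. For coalitions we adapt the second moment proof of the mutual covering lemma [12]. The converse uses the degradation argument for parallel wiretap channels [13]. Our code uses privacy amplification [14], with a state refreshed by hashing as in [15].

Sections II and III set up the model and the problem. Section IV presents the control algorithm and the main results, which Section V evaluates. Section VI concludes, and the longer proofs are in the Appendix.

## II. System Model

**Network Model:** There are $n$ nodes and a base station. Time consists of $T$ blocks of $N$ complex channel uses, and at most one node transmits in a block. Each node has an unlimited supply of independent, uniformly distributed private packets. There is no open traffic. The expected power of each node, averaged over all $T$ blocks, is at most $\alpha$. A packet of node $j$ must be hidden from every *coalition*, meaning any set $S$ of $c$ other nodes that pool their signals. The case $c=1$ is that of [1].

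**Channel Model:** In block $k$, the main (uplink) power gain $h_j(k)$ is exponential with mean $\rho$, and the cross gain $g_{ji}(k)$ is exponential with mean $1$. All gains are independent, and the Gaussian noise has unit variance. Coalition $S$ is equivalent to a single receiver with gain
$$G_S(k)=\sum_{i\in S}g_{ji}(k).$$
Logarithms are natural, and packet sizes are measured in units of $N$ nats.

**Coding:** The schedule, powers, packet sizes and encoders may depend on all main gains, including future ones, but not on the cross gains. Any public randomness is treated as part of the main gains. Our converse therefore also covers the noisy estimates of [1], while our algorithm uses the exact current main gains. Nodes have unlimited local randomness. They have no pre-shared keys, receive no other feedback, and do not use overheard signals in encoding.

The blocks of each node are grouped into consecutive nonempty *frames*. The node reads one new packet per frame. Its signals in the frame and its next state are a random function of this packet and its current state. The initial state is constant, and decoding may be postponed until block $T$. We consider two classes.

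* In an *$M$-round scheme*, frames have at most $M$ blocks and there is no state. This includes the INR HARQ scheme of [1].
* In a *$B$-memory scheme*, frames are single blocks and the state takes at most $e^{NB}$ values. The state may hold keys, unfinished packets, or anything else.

## III. Problem Formulation

For each realization of all the gains, we label every packet as either *private* or *in outage*. The nodes need not know the labels. A sum private throughput $\mu$ is achievable if, for every $\epsilon>0$, there are a scheme with $N\ge1/\epsilon$ and a labeling such that:

1. Given the gains, all packets are decoded with probability at least $1-\epsilon$.
2. Given the gains, the private packets of any node jointly have mutual information at most $\epsilon N$ with the observations of any coalition.
3. For each node, the expected total size of its packets is finite, and packets in outage account for at most a fraction $\gamma$ of this expectation.
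4. The expected total size of the private packets is at least $\mu T$.

Let $C_M$ and $C_B^{\rm mem}$ be the suprema of the achievable $\mu$ in the two classes. Since outage is defined by actual leakage, these quantities are not tied to Wyner codes.

We fix $\rho,\alpha>0$ and $\gamma_0<1$. Unless stated otherwise, "$o(1)$" and "large $n$" are uniform in $M\ge1$, $B\ge0$, $1\le c\le n-1$ and $0<\gamma\le\gamma_0$.

## IV. Dynamic Control

The algorithm of [1] uses Wyner codes with total size $\hat R_j$ and private size $\hat R_j^p$. Through Markov's inequality, it credits a transmission at power $P$ with the private rate
$$R_j^{p,e}=\frac{\hat R_j^p}{\hat R_j}\log(1+Ph_j)-\frac{\hat R_j^p}{\hat R_j-\hat R_j^p}\sum_{i\ne j}\mathbb E\log(1+Pg_{ji}).$$
Its constraints limit the private arrival rate to $1/(1-\gamma)$ times the average credit.

**Proposition 1.** *For any code parameters, schedule and powers, these constraints allow a sum private arrival rate of at most $2\rho n\,e^{-(n-1)/(2\rho)}/(1-\gamma)$.*

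**Proof:** The function $\log(1+Pg)$ is convex in $\log g$, and $\mathbb E\log g>-\log2$. Hence $\mathbb E\log(1+Pg)\ge\log(1+P/2)$. Also $\log(1+Ph)\le(n-1)\log(1+\frac{Ph}{n-1})$. Therefore
$$R_j^{p,e}\le(n-1)\Big[\log\frac{2h_j}{n-1}\Big]^+\le[2h_j-(n-1)]^+.$$
Take expectations and sum over $j$. ∎

We replace this credit by one based on the strongest coalition. Let $\psi=\Gamma'/\Gamma$ and $\Lambda(\theta)=\log\mathbb E\,G_S^\theta=\log\frac{\Gamma(c+\theta)}{\Gamma(c)}$. Define
$$\varphi_c(u)=\inf_{\theta>0}\frac{cu+\Lambda(\theta)}{\theta},\qquad a=\log(\rho\log n),\qquad \lambda=\log n+\frac1c\log\frac1\gamma,$$
and
$$f(m)=\big[a-\varphi_c(\lambda/m)\big]^+.\tag{1}$$

**Lemma 1.**

*(a) $\varphi_c$ is continuous and strictly increasing on $[0,\infty)$, with $\varphi_c(0)=\psi(c)$ and $\varphi_c'(u)\le\min\{1/u,1/\sqrt u\}$.*

*(b) As $u\to\infty$, $\varphi_c(u)-\log(cu)\to0$ uniformly in $c$.*

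*(c) For fixed $u$ and $c\to\infty$, $\varphi_c(u)-\log(cy)\to0$, where $y\ge1$ solves $y-1-\log y=u$.*

**Proof:** For $u>0$, the minimizing $\theta$ solves
$$cu=\theta\psi(c+\theta)-\Lambda(\theta)=\int_0^\theta s\,\psi'(c+s)\,ds.\tag{2}$$
Thus $\varphi_c(u)=\psi(c+\theta)$ and $\varphi_c'(u)=c/\theta$. Put $z=\theta/c$. The standard bounds $1/x\le\psi'(x)\le1/(x-\frac12)$ give
$$z-\log(1+z)\le u\le\min\Big\{z,\ z^2,\ \frac{2c}{2c-1}\big(z-\log(1+z)\big)\Big\}.$$
All three claims follow, since $\psi(x)-\log x\to0$ as $x\to\infty$. ∎

In particular, $f$ is nondecreasing, with limit $f(\infty)=[a-\psi(c)]^+=O(\log\log n)$.

**Lemma 2.** *Let $P=n\alpha$ and $\delta>0$, and let $n$ be large. Fix a node and distinct blocks $k_1,k_2,\dots$. With probability at least $1-\gamma/(2\log n)$, all $S$ and all $m$ satisfy*
$$\sum_{i\le m}\log\big(G_S(k_i)+1/P\big)\le m\big(\varphi_c(\lambda/m)+\delta\big).$$

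**Proof:** Bounding $x^{c-1}$ by $(x+1/P)^{c-1}$ in the gamma density gives $\mathbb E(G_S+1/P)^\theta\le e^{1/P+\Lambda(\theta)}$. Let $x_m=\log(4m^2\log n)$ and $u_m=(\lambda+x_m)/m+1/P$. By Chernoff's bound, the sum exceeds $m\varphi_c(u_m)$ with probability at most
$$e^{m/P-mcu_m}\le\frac{\gamma n^{-c}}{4m^2\log n}.$$
Summing over $S$ and $m$ gives the stated probability. By Lemma 1(a),
$$\varphi_c(u_m)-\varphi_c(\lambda/m)\le2/\sqrt P+\min\{x_m/\lambda,\ 2\sqrt{x_m/m}\}.$$
The first entry of the minimum is $o(1)$ for $m\le\lambda^2$, and the second is $o(1)$ for $m>\lambda^2$. ∎

**Control Algorithm:** Take $B=0$ for an $M$-round scheme and $M=1$ for a $B$-memory scheme. For small $\delta>0$, set
$$P=n\alpha,\qquad\tau=\rho(\log n-\log\log n),\qquad R=\log(P\tau),$$
$$f^*=\inf_{m\in\{M,2M,\dots\}}\{B/m+f(m)\},\qquad r=f^*-4\delta.$$
If $r\le0$, send nothing. Otherwise proceed as follows.

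**(1) Scheduling:** The node with the largest main gain transmits at power $P$, provided that this gain is at least $\tau$.

**(2) Flow control:** A node starts a frame after every $M$ of its own blocks and admits a packet of size $Mr$. Its first $\lceil B/\delta\rceil$ frames carry random dummy packets.

**(3) Encoding:** In frame $t$, given the state $\sigma_{t-1}$ and the packet $W_t$, the node draws a binary string $U_t$ of size $MR$. The string is uniform among those for which
$$(\sigma_t,W_t)=F_t(\sigma_{t-1},U_t)\tag{3}$$
holds for some $\sigma_t$, which becomes the next state. Here $F_t$ is a public binary linear map, states have size $B$, and $\sigma_0=0$. The node sends $U_t$ in $M$ equal parts, using an ordinary channel code.

When $B=0$, Step (3) may be replaced by the INR Wyner code of [1], [7], with $\hat R_j=MR$ and $\hat R_j^p=Mr$. The base station accumulates more than $\hat R_j$ within $M$ rounds. By Lemma 2, the probability that some coalition accumulates more than $\hat R_j-\hat R_j^p$ is at most $\gamma/(2\log n)$. For $c=1$, this is the outage event of [1].

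### Optimality of Control Algorithm

The next lemma shows that Lemma 2 is tight, even when a coalition gets no credit for gains above $e^a$.

**Lemma 3.** *For every $\delta>0$ there is $\kappa>0$ such that the following holds for large $n$, all $c\le\log^2n$ and all $m\ge1$. Fix a node and a set $w$ of $m$ blocks. Then the event*
$$\mathcal E_w=\Big\{\min_S\sum_{k\in w}[a-\log G_S(k)]^+\le m\big(f(m)+\delta\big)\Big\}$$
*has probability at least $1-\exp(-\gamma n^\kappa)$.*

To apply it, we partition the frames of a node into *windows* of consecutive frames. Let $p_w$ be the total size of the private packets read in window $w$.

**Lemma 4.** *Consider a scheme that satisfies conditions 1 and 2 of Section III, with $N\ge1/\epsilon$ and at most $e^{NB}$ states. Suppose node $j$ has $K\ge1$ windows, determined by the main gains. There are numbers $b_w\ge0$, also determined by the main gains, with $\sum_wb_w\le(K-1)B$ and*
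$$(1-\epsilon)p_w\le b_w+\min_S\sum_{k\in w}\Big[\log\frac{h_j(k)}{G_S(k)}\Big]^++2\epsilon.\tag{4}$$

We can now state the main results.

**Theorem 1.** *In the model of Section II, fix $\rho,\alpha>0$ and $\gamma_0<1$. As $n\to\infty$,*
$$C_M=f(M)+o(1),\qquad C_B^{\rm mem}=\inf_{m\in\{1,2,\dots\}}\Big\{\frac Bm+f(m)\Big\}+o(1),$$
*uniformly in $M\ge1$, $B\ge0$, $1\le c\le n-1$ and $0<\gamma\le\gamma_0$. With suitable maps $F_t$, the control algorithm comes within $4\delta+o(1)$ of each value.*

**Theorem 2.** *For fixed $\gamma$, both formulas remain valid when the schedule, powers, packet sizes and encoders may also depend on all past, present and future cross gains.*

**Proof:** Lemmas 3 and 4 and both theorems are proved in the Appendix. ∎

**Corollary 1.** *Let $c$ and $\gamma$ also be fixed.*

*(i) If $M=o(\log n)$, then $C_M=[\log(\rho M/c)]^++o(1)$.*

*(ii) If $M/\log n\to\beta\in(0,\infty]$, then $C_M=\log(\rho\log n)-\varphi_c(1/\beta)+o(1)$. The gap between $C_M$ and $\sup_{M'}C_{M'}$ vanishes if and only if $M/\log n\to\infty$.*

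*(iii) For fixed $B$, $C_B^{\rm mem}\to\min_m\{B/m+[\log(\rho m/c)]^+\}$. This limit is $\log(e\rho B/c)+o(1)$ as $B\to\infty$.*

**Proof:** Apply Lemma 1 to (1). In (iii), $f$ is nondecreasing and its pointwise limit is unbounded in $m$, so the infimum can be restricted to a bounded range. ∎

If instead $\gamma=n^{-d}$ with fixed $d>0$, the same argument gives (i) and (iii) with $c+d$ in place of $c$. In these regimes, dividing the outage tolerance by $n$ costs as much as one more colluder.

## V. Numerical Results

The values below are evaluations of our formulas and bounds. For $c=1$ and $f(M)>0$, the loss $f(\infty)-f(M)$ is $\psi(1+\theta)-\psi(1)$, where $\theta$ solves (2) with $u=\lambda/M$.

| $\theta$ | 8 | 4 | 2 | 1 | 1/2 | 1/4 |
|---|---|---|---|---|---|---|
| $M/\log(n/\gamma)$ | 0.15 | 0.35 | 0.87 | 2.4 | 7.2 | 24 |
| Loss (nats per channel use) | 2.72 | 2.08 | 1.50 | 1.00 | 0.61 | 0.35 |

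The cost of the Markov relaxation is already large at moderate sizes. Take $n=100$, $\rho=\alpha=c=1$ and $\gamma=0.1$. Proposition 1 limits the relaxed problem to less than $10^{-19}$ nats per channel use.

Now run our algorithm with $M=16$, $P=100$, and the hand-picked values $\tau=3.5$ and $r=0.81$. More than $95\%$ of the blocks are used. Since $\log\tau-r>0.442$, Chernoff's bound with $\theta=1$ bounds the outage probability by
$$99\cdot1.01^{16}e^{-16\cdot0.442}<0.1.$$
The private throughput therefore exceeds $0.69$ nats per channel use.

## VI. Conclusion

We found the sum private throughput of a large symmetric Rayleigh uplink with internal eavesdroppers, under a limit on either HARQ rounds or encoder memory. For fixed coalition size and outage tolerance, it grows logarithmically in the number of rounds until that number reaches the order of $\log n$, and knowledge of the cross gains does not improve it asymptotically. We have not quantified the speed of convergence in $n$. Cooperative jamming, richer feedback and heterogeneous nodes lie outside our model.

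## Appendix

### A. Proof of Lemma 3

Choose $\kappa\in(0,1/4)$ with $-\log(1-4\kappa)<\delta/2$. Put $u=\lambda/m$ and $v=(1-3\kappa)u$.

Let $\nu$ be the law of a $c\times m$ array of independent unit exponentials. Its rows represent coalition members, and $G(k)$ denotes its $k$th column sum. For a law $Q\ll\nu$ and a set $I$ of rows, let $L_I$ be the likelihood ratio of the marginals of $Q$ and $\nu$ on those rows. Write $L$ for the full likelihood ratio. Define
$$\mathcal A=\Big\{L_I\le e^{|I|mv}\text{ for all }I,\quad\sum_k[a-\log G(k)]^+\le m(f(m)+\delta)\Big\}.$$

*Step 1: For large $n$, some $Q$ has $Q(\mathcal A)\ge3/4$.* If not, there is a sequence of counterexamples with $n\to\infty$. Pass to a subsequence on which $u\to u^*\in[0,\infty]$, and $c$ is constant or tends to infinity. In each case we construct $Q$ with $Q(\mathcal A)\to1$.

Suppose $u^*=\infty$. Let the entries be independent copies of $v$ plus a unit exponential. Then $L_I=e^{|I|mv}$ almost surely under $Q$. By Lemma 1(b), eventually $\log G(k)\ge\log(cv)\ge\varphi_c(u)-\delta$. Thus $Q(\mathcal A)=1$.

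Suppose $u^*<\infty$, so that $m=\Omega(\log n)$. Put $\bar u=(1-4\kappa)u^*$. Lemma 1(a) gives
$$\varphi_c(\bar u)\ge\varphi_c(u)-\delta/2-o(1).\tag{5}$$
If $u^*=0$, both constructions below give $Q=\nu$, and the conditions on $L_I$ are trivial. If $u^*>0$, we check them using $\bar u<\lim v$.

* *Constant $c$.* Let $\theta\ge0$ solve (2) for $\bar u$. Take independent columns, each with density $G^\theta e^{-\Lambda(\theta)}$ relative to its original law. The relative entropy of a column is $c\bar u$, and its entries are exchangeable. By Han's inequality [16], the differential entropy of the entries in $I$ is at least $|I|/c$ times that of the column. Since $\nu$ is a product of identical laws, their relative entropy is at most $|I|\bar u$. The law of large numbers now gives the conditions on $L_I$ with probability tending to one.

  Under $Q$, $G(k)$ is gamma distributed with shape $c+\theta$. Hence the average of $\log G(k)$ converges in probability to $\psi(c+\theta)=\varphi_c(\bar u)$. The average of $[\log G(k)-a]^+$ tends to zero in mean, because $a\to\infty$. With (5), this gives the last condition in $\mathcal A$.

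* *Growing $c$.* Take independent exponential entries with mean $y\ge1$, where $y-1-\log y=\bar u$. The log likelihood ratio of a row is a sum of $m$ i.i.d. terms with mean $\bar u$ and finite exponential moments near zero. It exceeds $mv$ with probability $e^{-\Omega(m)}$. A union bound over the $c\le\log^2n$ rows gives all conditions on $L_I$, since $L_I$ factors over rows. Finally, $\mathbb E|\log G(k)-\log(cy)|\to0$, so Lemma 1(c) and (5) give the last condition.

*Step 2: Second moment.* Form a *team* of $c$ disjoint groups, each with $q=\lceil n^{1-2\kappa}\rceil$ nodes. Choosing one node from each group gives an array with law $\nu$. Let $V$ be the sum of $L\mathbf1_{\mathcal A}$ over all $q^c$ choices. Then $\mathbb EV=q^cQ(\mathcal A)$.

The conditional expectation of $L\mathbf1_{\mathcal A}$ given the rows in $I$ is at most $L_I$, and it vanishes when $L_I>e^{|I|mv}$. Two choices that agree exactly on $I$ are independent given those rows. They therefore contribute at most $e^{|I|mv}Q(\mathcal A)$ to $\mathbb EV^2$. There are at most $q^{2c-|I|}$ such pairs, so
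$$\mathbb P(V>0)\ge\frac{(\mathbb EV)^2}{\mathbb EV^2}\ge\frac{Q(\mathcal A)}{(1+e^{mv}/q)^c}.$$
Since $e^{mv}/q\le n^{-\kappa}\gamma^{-1/c}$, this is at least $\frac34\gamma(1+n^{-\kappa})^{-c}\ge\gamma/2$.

For large $n$ there is room for $\lceil2n^\kappa\rceil$ disjoint teams. They are independent, and $V>0$ for any one of them implies $\mathcal E_w$. ∎

### B. Proof of Lemma 4

Condition on all gains. Let $W$ be the tuple of private packets in $w$, so $H(W)=Np_w$. Let $Y^-,Y,Y^+$ be the base station's observations of node $j$ before, during and after $w$. Let $Z$ be the observation of $S$ during $w$. Let $\sigma$ and $\sigma'$ be the states before and after $w$, taking the unused final state to be constant. Define
$$Nb_w=I(\sigma;Y^-)+H(\sigma'\mid Y^-,Y).$$
At a boundary between windows, the two terms involving the boundary state sum to its entropy. Hence $\sum_wb_w\le(K-1)B$.

Since $W$ is independent of $Y^-$,
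$$H(W)=I(W;Y\mid Y^-)+H(W\mid Y^-,Y).\tag{6}$$
Given $\sigma'$, the future $Y^+$ is independent of $(W,Y^-,Y)$. The signals of other nodes are independent of all these variables. Fano's inequality thus gives
$$H(W\mid Y^-,Y)\le H(\sigma'\mid Y^-,Y)+\epsilon H(W)+\log2.\tag{7}$$
Given $\sigma$, the pair $(W,Z)$ is independent of $Y^-$. By privacy,
$$I(W;Z\mid Y^-)\le I(W;Z)+I(W,Z;Y^-)\le\epsilon N+I(\sigma;Y^-).\tag{8}$$

In each block, couple the noises so that the weaker output is a degraded version of the stronger. This changes none of the quantities above. With $X_k$ the input in block $k$, memorylessness gives
$$I(W;Y\mid Y^-)-I(W;Z\mid Y^-)\le I(W;Y\mid Z,Y^-)\le\sum_{k\in w}I(X_k;Y_k\mid Z_k).\tag{9}$$
The $k$th term is zero if $h_j(k)\le G_S(k)$. Otherwise it equals $I(X_k;Y_k)-I(X_k;Z_k)$. Scale both outputs to have unit signal gain. Then $Z_k$ is $Y_k$ plus independent noise, so it has the larger differential entropy. The term is therefore at most the difference of the noise entropies, $N\log(h_j(k)/G_S(k))$.

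Combining (6)–(9) with $\log2\le\epsilon N$ proves (4). ∎

### C. Proof of Theorem 1: Converse

Suppose first that $c\le\log^2n$. For an $M$-round scheme, use the frames as windows and set $m=M$, $B=0$. For a $B$-memory scheme, fix any $m$ and use windows of $m$ blocks, allowing the last window of each node to be shorter. In both cases $\sum_wb_w\le BT/m$, where sums now run over the windows of all nodes. Define
$$v_w=b_w+\sum_{k\in w}[\log h_j(k)-a]^++|w|\big(f(m)+\delta\big)+2\epsilon.$$
By Lemma 4 and the monotonicity of $f$, we have $(1-\epsilon)p_w\le v_w$ on $\mathcal E_w$. Also,
$$\sum_j\mathbb E[\log h_j(k)-a]^+\le\frac{n\,\mathbb E[h_1(k)/\rho-\log n]^+}{\log n}=\frac1{\log n}.$$
Therefore
$$\mathbb E\sum_wv_w\le T\Big(\frac Bm+f(m)+\delta+2\epsilon+\frac1{\log n}\Big).\tag{10}$$

Let $s_w$ be the total size of all packets in $w$, and put $x_w=[(1-\epsilon)s_w-v_w]^+$. Then
$$(1-\epsilon)p_w\le v_w+x_w(1-\mathbf1_{\mathcal E_w}),\qquad x_w\mathbf1_{\mathcal E_w}\le s_w-p_w.$$
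The windows and the numbers $x_w$ are determined by the main gains. Given those gains, Lemma 3 yields $1-\mathbb P(\mathcal E_w)\le\mathbb P(\mathcal E_w)/(\gamma n^\kappa)$. Hence
$$(1-\epsilon)\,\mathbb E\sum_wp_w\le\mathbb E\sum_wv_w+\frac{\mathbb E\sum_w(s_w-p_w)}{\gamma n^\kappa}\le\mathbb E\sum_wv_w+\frac{\mathbb E\sum_wp_w}{(1-\gamma_0)n^\kappa},$$
where the last step uses the outage constraint. Insert (10) and let $\epsilon\to0$. Every achievable $\mu$ satisfies
$$\mu\le\big(1+O(n^{-\kappa})\big)\Big(\frac Bm+f(m)+\delta+\frac1{\log n}\Big).$$
For $B$-memory schemes, take the infimum over $m$. In both classes the second factor is then $O(\log\log n)$, so the first factor contributes $o(1)$. Since $\delta$ is arbitrary, the converse follows.

If $c>\log^2n$, the scheme is also private against coalitions of size $\lfloor\log^2n\rfloor$. For large $n$, both sizes have $\psi(c)>a$ and hence $f\equiv0$. The bound just proved applies. ∎

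### D. Proof of Theorem 1: Achievability

Assume $r>0$. Fix a large $n$ and a horizon $T$, and let $N\to\infty$. We round state sizes down and other sizes up to whole bits, which changes the estimates below only by bounded factors.

Since $R<\log(1+P\tau)$, there are channel codes of rate $R$ and codeword energy at most $NP$ whose average error vanishes uniformly over gains at least $\tau$. The base station decodes the strings $U_t$ and computes the packets from (3). Each node transmits with probability at most $1/n$, so the power constraint holds.

*Step 1: Safe frames.* Fix a node and a coalition $S$, and put
$$d_t=\Big[\sum_{k\in\text{frame }t}\big(R-\log(1+PG_S(k))\big)\Big]^+.$$
Call frame $t$ *safe* if, for every $S$ and every $s\le t$,
$$\sum_{i=s}^td_i+B\,\mathbf1_{\{s>1\}}>(t-s+1)Mr.\tag{11}$$
Condition on the main gains, and apply Lemma 2 to the node's blocks, listed backward from the end of frame $t$. Since $\log\tau=a-o(1)$ and $d_i\ge0$, its event implies
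$$\sum_{i=s}^td_i\ge m\big(f(m)-2\delta\big),\qquad m=(t-s+1)M.$$
As $f(m)\ge f^*-B/m$, this gives (11) for $s>1$, and also for $s=1$ when $t\ge B/\delta$. Each non-dummy frame is therefore safe with probability at least $1-\gamma/(2\log n)$.

*Step 2: Truncation.* Fix all gains and $S$. Let $W$ be the tuple of packets in safe frames, and let $Z=(Z_t)$ be the coalition's observations of the node. We will show that $I(W;Z)=o(N)$.

Choose the $F_t$ as independent uniform binary matrices. Since $r<R$, all the submatrices mapping $U_t$ to $W_t$ are onto with probability tending to one. The encoder then produces independent uniform strings $U_t$. We may therefore take the $U_t$ to be independent and uniform, and define the packets by (3).

Let $p_t(\mathbf u,z)$ be the joint density of $(U_t,Z_t)$. For any $\eta>0$, with probability tending to one,
$$p_t(U_t\mid Z_t)\le e^{-N(d_t-\eta)}.\tag{12}$$
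This is trivial if $d_t=0$. Otherwise, let $p^*$ be the product Gaussian density with variance $1+PG_S(k)$ in block $k$. Given $U_t$, the variable $\log[p_t(Z_t\mid U_t)/p^*(Z_t)]$ has mean at most $N\sum_k\log(1+PG_S(k))$ and variance $O(N)$. Also, $p^*(Z_t)/p_t(Z_t)$ has mean at most one. Chebyshev's inequality, Markov's inequality and Bayes' rule give (12).

Let $\tilde p_t$ be $p_t$ restricted to the set where (12) holds. For a binary vector $\xi$, define
$$\beta_t(\xi)=\int\Big(\sum_{\mathbf u}(-1)^{\xi\cdot\mathbf u}\tilde p_t(\mathbf u,z)\Big)^2\frac{dz}{p_t(z)}.$$
Then $\beta_t\le1$. By Parseval's identity and (12), its average over $\xi$ is at most $e^{-N(d_t-\eta)}$.

*Step 3: Hashing.* Let $\omega=(\omega_t)$ be a linear functional of $W$, with $\omega_t=0$ on unsafe frames. Set $\zeta_t=0$ for the last frame, and compute backward
$$(\zeta_{t-1},\xi_t)=F_t^{\top}(\zeta_t,\omega_t).$$
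Telescoping (3) gives $\omega\cdot W=\sum_t\xi_t\cdot U_t$.

Under $\prod_t\tilde p_t$, let $\Delta$ be the $L^1$ distance between the measure of $(W,Z)$ and the product of the uniform law with its $Z$-marginal. By Cauchy–Schwarz and Parseval,
$$\Delta^2\le\sum_{\omega\ne0}\prod_t\beta_t(\xi_t).\tag{13}$$

Call $t$ *active* if $(\zeta_t,\omega_t)\ne0$. Given the later matrices, $(\zeta_{t-1},\xi_t)$ is uniform if $t$ is active and zero otherwise. Split the active frames into intervals by cutting between $t-1$ and $t$ whenever $\zeta_{t-1}=0$. Each resulting interval $[s,t]$ has $\zeta_t=0$ and hence $\omega_t\ne0$, so $t$ is safe. If $s>1$, it also has $\zeta_{s-1}=0$. This event has conditional probability $O(e^{-NB})$ and is independent of $\xi_s$.

Fix a family of such intervals. Sum over the $\omega$ supported on it, and average over the matrices in backward order. The family contributes to the expectation of (13) at most the product, over its intervals, of
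$$O(1)\exp\Big(N\Big[(t-s+1)(Mr+\eta)-\sum_{i=s}^td_i-B\,\mathbf1_{\{s>1\}}\Big]\Big).$$
By (11), each factor tends to zero when $\eta$ is small. The number of nonempty families does not depend on $N$, so $\mathbb E\Delta^2\to0$.

The truncation removed only $o(1)$ mass, and $W$ has $O(N)$ bits. By continuity of entropy, $I(W;Z)/N\to0$ in probability over the matrices.

*Step 4: Fixing the code.* There are finitely many nodes and coalitions. By dominated convergence and Fubini's theorem, we can fix matrices with the onto property for which all leakages are at most $\epsilon N$, except on a set of gains of vanishing probability. On that set, label every packet as in outage. Elsewhere, label the packets in safe frames as private. Dummy packets and frames cut off by the horizon are not counted.

For large $N$, the outage fraction of each node is at most $\gamma/\log n$. A block is idle with probability $(1-\frac{\log n}{n})^n\le1/n$. Letting $T\to\infty$, we achieve every throughput below
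$$(1-1/n)(1-1/\log n)\,r=f^*-4\delta-o(1).\qquad∎$$

### E. Proof of Theorem 2

Only the converse needs proof. As in Appendix C, we may assume $c\le\log^2n$, and we use the same windows. They may now depend on the cross gains. The proof of Lemma 4 conditions on all gains, so (4) and $\sum_wb_w\le BT/m$ still hold. Call
$$\min_S\sum_{k\in w}[a-\log G_S(k)]^+$$
the *cost* of $w$. It suffices to bound the expected total cost by $T(f(m)+\delta+o(1))$.

For each node $j$, fix $q'=\lfloor(n-1)/c\rfloor$ disjoint coalitions. Let $A_j(k)$ be the average of $[a-\log G_S(k)]^+$ over them. Its mean is $f(\infty)+o(1)$. For bounded $c$ this holds because $a\to\infty$, and for growing $c$ because $\operatorname{Var}\log G_S\to0$. The summands are independent and have uniformly bounded fourth central moments. Hence
$$\mathbb E\max_j|A_j(k)-\mathbb EA_j(k)|=O\big((n/q'^2)^{1/4}\big)=o(1).$$
A minimum is at most an average. Thus, apart from errors with expected total $o(T)$, every window costs at most $f(\infty)$ per block, however it was chosen.

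If $|w|>\log^2n$, then $\lambda/|w|=o(1)$, so $f(\infty)\le f(m)+o(1)$ by Lemma 1(a). If $\mathcal E_w$ holds, the cost per block is at most $f(m)+\delta$. It remains to count the windows with $|w|\le\log^2n$ for which $\mathcal E_w$ fails.

The windows of one node occupy disjoint time spans. So at most $T/n$ windows in the network span more than $n^2$ blocks. For the others, there are at most $nT(n^2+1)^{\log^2n}$ possible choices of a node and a set of blocks. By Lemma 3, each choice fails with probability at most $e^{-\gamma n^\kappa}$. Since $\gamma$ is fixed, the expected number of remaining windows is $O(T/n)$. Their additional cost is at most $f(\infty)\log^2n$ each, which is $o(T)$ in total. ∎
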